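# Finding Conditional Instruments Without Faithfulness Can Take Exponentially Many Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional instrumental variable (IV) must be *valid*, which is read from a causal diagram, and *relevant*, which is checked on data. Van der Zander, Textor and Liśkiewicz showed that an ancestral IV exists whenever a conditional IV does, and can be found in polynomial time. Their proofs treat relevance as d-connection. We determine how far these results extend when relevance means actual dependence. Ancestral IVs remain sufficient for Gaussian distributions. In general, however, deciding whether a conditional IV exists can take exponentially many conditional independence tests. This holds without complexity assumptions, even if the diagram is known, the tests are exact and the outcome equation is linear. For positive discrete distributions on $n$ candidate variables, the worst-case number of tests is, within a factor $n$, the largest number of minimal separators between two vertices of an $(n+1)$-vertex graph. It is $2^k$ up to polynomial factors with $k$ latent variables, and $(\Theta(n/r))^r$ with interactions of order at most $r\le n/4$.

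## 1 Introduction

An instrument $Z$ identifies the effect of $X$ on $Y$ by supplying variation in $X$ that is unrelated to the other causes of $Y$. Often this works only after conditioning on covariates $\mathbf W$. Van der Zander *et al.* [2015] proved that the search for $(Z,\mathbf W)$ can be confined to *ancestral* instruments, whose covariates are ancestors of $Y$ or $Z$. This leaves one covariate set to examine per variable. Their method has since been accelerated [van der Zander and Liśkiewicz, 2019] and extended to total effects [Wienöbst *et al.*, 2025].

A distinctive feature of their definition is that the association between $Z$ and $X$ is required in the distribution, where it can be tested. All of these algorithms check d-connection instead, which is equivalent to dependence if the distribution is faithful to the diagram. The difference matters once variables interact. Let $L_1,L_2,U$ be latent fair signs and $E_1,E_2$ signs with mean $1/2$, all independent, and let

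$$V_1=L_1E_1,\qquad V_2=L_2E_2,\qquad X=L_1L_2+U,\qquad Y=\gamma X+U. \tag{1}$$

Each $V_i$ is independent of $X$, so there is no ancestral instrument. Yet $\mathrm{Cov}(V_1,X\mid V_2)=V_2/4$ and $\mathrm{Cov}(V_1,Y\mid V_2)=\gamma V_2/4$, so $V_1$ identifies $\gamma$ given $V_2$.

One might hope to repair this with a larger family of covariate sets, or with an adaptive search. We show that no such repair has polynomial cost. The table gives our worst-case bounds on the number of tests needed to decide whether a known diagram with $n$ candidate variables has an instrument. Here $s(n+1)$ is the number of minimal separators mentioned in the abstract. It lies between $\Omega(1.442^n)$ and $O(1.6181^n)$.

| Setting | Necessary | Sufficient |
|---|---|---|
| Positive discrete distributions | $s(n+1)$ | $n\,s(n+1)$ |
| The same, with $k\ge3$ latent variables | $2^{k-2}-1$, for $n=\binom k2$ | $n\,2^{k+1}$ |
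| Order at most $r\le n/4$ (Definition 3.2) | $(n/(4r))^r$ | $(en/r)^r$ |

The lower bounds hold even for distinguishing an unidentifiable effect from one that has an instrument with conditional correlation above $0.99$ in absolute value. We also determine the cost of each individual diagram within a factor $n^2$, for a class of diagrams in which every candidate may affect $X$.

Exponential lower bounds on independence tests are known for testing and for learning a causal graph [Zhang *et al.*, 2024; Franquesa Monés *et al.*, 2026]. In our problem the graph is given and correct. Parity functions are the standard example of unfaithfulness, and our notion of order is in the spirit of the relaxations of Marx *et al.* [2021] and Lee *et al.* [2026].

Section 2 fixes the setting. Section 3 identifies families of instruments that can replace the ancestral ones. Section 4 proves the lower bounds and matches them.

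## 2 Background

Let $\mathcal G$ be a directed acyclic graph (DAG) with $k$ latent nodes and an edge $X\to Y$ between observed nodes. Deleting this edge gives $\mathcal G_c$. The *candidates* $\mathbf C$ are the observed nodes other than $X$ that are not descendants of $Y$, and $n=|\mathbf C|\geq 1$. Every node counts as its own ancestor and descendant, and we identify nodes with singleton sets. Ancestors $An(\cdot)$ are taken in $\mathcal G_c$, as in the algorithm of van der Zander *et al.* [2015].

A *model* is a distribution that factorizes according to $\mathcal G$. It is *positive* if the variables $\mathbf C\cup X$ have finite ranges and all their joint values have positive probability. We write $\perp$ for independence in the model and $\perp_c$ for d-separation in $\mathcal G_c$. On subsets of $\mathbf C$, the relation $\perp_c$ implies $\perp$, because $Y\notin An(\mathbf C)$. Both relations satisfy symmetry, decomposition, weak union and contraction [Pearl, 2009].

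**Definition 2.1 (Instrument).** *Let $Z\in\mathbf C$ and $\mathbf W\subseteq\mathbf C\setminus Z$. The pair $(Z,\mathbf W)$ is* valid *if $Z\perp_c Y\mid\mathbf W$, and* relevant *if $Z\not\perp X\mid\mathbf W$. It is an* instrument *if it is both.*

This is Definition 3.2 of van der Zander *et al.* [2015], with correlation read as dependence. Our lower bounds also hold if relevance means nonzero conditional correlation.

A *test* asks whether $\mathbf I\perp\mathbf J\mid\mathbf W$, for arbitrary disjoint sets of observed variables, and receives the correct answer. An algorithm knows $\mathcal G$, accesses the model only through tests, and may compute for free.

We use two separation criteria. First, $\mathbf W$ d-separates $\mathbf I$ and $\mathbf J$ in a DAG exactly when it separates them in the moral graph of the ancestors of $\mathbf I\cup\mathbf J\cup\mathbf W$. The moral graph makes each node and its parents a clique [Lauritzen *et al.*, 1990].

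Second, let $\mathcal H$ be the *latent projection* of $\mathcal G_c$ onto $\mathbf C\cup Y$. It has an edge $V\to V'$ if $\mathcal G_c$ has a directed path from $V$ to $V'$ with no interior node in $\mathbf C\cup Y$. It has $V\leftrightarrow V'$ if there is a collider-free path $V\leftarrow\cdots\to V'$ with no such interior node. Note that $Y$ has no children in $\mathcal H$.

The *augmented graph* of a mixed graph joins two nodes if they are linked by a path whose interior nodes are all colliders. Then $\mathbf I\perp_c\mathbf J\mid\mathbf W$ holds exactly when $\mathbf W$ separates $\mathbf I$ and $\mathbf J$ in the augmented graph of the subgraph of $\mathcal H$ induced by the ancestors of $\mathbf I\cup\mathbf J\cup\mathbf W$ [Richardson, 2003; Richardson *et al.*, 2023].

A *district* is a connected component under bidirected edges. In the augmented graph, the neighbours of a childless node are the other nodes that lie in its district or are parents of that district.

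## 3 From Ancestral to Maximal Instruments

We organize the search by ancestral sets and their districts, as in the ordered local Markov property of Richardson [2003]. For $\mathbf T\subseteq\mathbf C$, let $cl(\mathbf T)=An(\mathbf T\cup Y)\cap\mathbf C$. Call $\mathbf A$ *closed* if $cl(\mathbf A)=\mathbf A$. For closed $\mathbf A$, let $\mathbf D(\mathbf A)$ be the district of $Y$ in the induced subgraph $\mathcal H[\mathbf A\cup Y]$, and put

$$\mathbf N(\mathbf A)=\big(\mathbf D(\mathbf A)\cup Pa_{\mathcal H}(\mathbf D(\mathbf A))\big)\setminus Y,\qquad \mathbf F(\mathbf A)=\mathbf A\setminus\mathbf N(\mathbf A).$$

The nodes of $\mathbf F(\mathbf A)$ are *free* in $\mathbf A$. We call $\mathbf A$ *active* if $X\not\perp\mathbf F(\mathbf A)\mid\mathbf N(\mathbf A)$.

**Lemma 3.1.** *Let $\mathbf A$ be closed.*

*(a) For $Z\in\mathbf A$, the pair $(Z,\mathbf A\setminus Z)$ is valid if and only if $Z$ is free in $\mathbf A$.*

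*(b) A node that is free in $\mathbf A$ is free in every closed subset containing it.*

*(c) If $(Z,\mathbf W)$ is valid and $\mathbf A=cl(\mathbf W\cup Z)$, then $Z$ is free in $\mathbf A$. If the pair is also relevant, then $\mathbf A$ is active.*

*(d) If $\mathbf A$ is active, an instrument exists and can be found with at most $n$ tests.*

*Proof.* Write $\mathbf N=\mathbf N(\mathbf A)$ and $\mathbf F=\mathbf F(\mathbf A)$. The set $\mathbf N$ is the neighbourhood of $Y$ in the augmented graph of $\mathcal H[\mathbf A\cup Y]$. This gives (a), as well as $\mathbf F\perp_cY\mid\mathbf N$. Part (b) holds because districts can only shrink in induced subgraphs.

In (c), $\mathbf W$ separates $Z$ from $Y$ in this augmented graph. Hence $Z\notin\mathbf N$, and $\mathbf W$ separates $Z$ from $(\mathbf N\setminus\mathbf W)\cup Y$. Thus $Z\perp\mathbf N\setminus\mathbf W\mid\mathbf W$. If $\mathbf A$ is inactive, weak union and decomposition give $Z\perp X\mid\mathbf W\cup\mathbf N$. Contraction then gives $Z\perp X\mid\mathbf W$.

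For (d), list $\mathbf F$ as $Z_1,Z_2,\dots$. Every pair $(Z_i,\mathbf N\cup\{Z_1,\dots,Z_{i-1}\})$ is valid. If none were relevant, repeated contraction would make $\mathbf A$ inactive. □

**Definition 3.2 (Order).** *A model has* order at most $r$ *if the following holds for all disjoint $\mathbf I,\mathbf J,\mathbf W\subseteq\mathbf C\cup X$. Whenever $\mathbf I\not\perp\mathbf J\mid\mathbf W$, there are $\mathbf I'\subseteq\mathbf I$ and $\mathbf J'\subseteq\mathbf J$ with $|\mathbf I'|+|\mathbf J'|\le r+1$ and $\mathbf I'\not\perp\mathbf J'\mid\mathbf W$.*

Gaussian models and faithful models have order at most 1.

**Definition 3.3 ($r$-Ancestral Instrument).** *An instrument $(Z,\mathbf W)$ is* $r$-ancestral *if $\mathbf W\subseteq An(Y\cup Z\cup\mathbf R)$ for some $\mathbf R\subseteq\mathbf C$ with $|\mathbf R|\le r-1$.*

The 1-ancestral instruments are the ancestral ones. The next result therefore contains Theorem 3.4 of van der Zander *et al.* [2015] and extends it to unfaithful Gaussian models.

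**Theorem 3.4.** *If a model of order at most $r$ has an instrument, it has an $r$-ancestral instrument. For such models, $\sum_{i=0}^r\binom ni$ tests decide existence, and $n$ more find an instrument.*

*Proof.* By Lemma 3.1(c), there is an inclusion-minimal active set $\mathbf A$. Let $\mathbf S$ consist of its nodes with no child in $\mathcal H[\mathbf A\cup Y]$, so that $\mathbf A=cl(\mathbf S)$. Put
$$\mathbf F=\mathbf F(\mathbf A),\qquad \mathbf J=\mathbf S\setminus\mathbf F,\qquad \mathbf K=\mathbf N(\mathbf A)\setminus\mathbf J.$$
The nodes of $\mathbf J\cup Y$ are childless members of $\mathbf D(\mathbf A)$, so their neighbours in the augmented graph lie in $\mathbf N(\mathbf A)\cup Y$. Therefore

$$\mathbf F\perp_c\mathbf J\cup Y\mid\mathbf K. \tag{2}$$

Since $\mathbf A$ is active, $\mathbf F\not\perp\mathbf J\cup X\mid\mathbf K$. Apply Definition 3.2. By (2), the subset chosen from $\mathbf J\cup X$ must contain $X$. We obtain $\mathbf F'\subseteq\mathbf F$ and $\mathbf J'\subseteq\mathbf J$ with

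$$|\mathbf F'|+|\mathbf J'|\le r,\qquad\mathbf F'\not\perp\mathbf J'\cup X\mid\mathbf K. \tag{3}$$

Suppose some $V\in\mathbf S$ lies outside $\mathbf F'\cup\mathbf J'$. Then (3) gives $\mathbf F\setminus V\not\perp(\mathbf J\setminus V)\cup X\mid\mathbf K$. By (2) and contraction,
$$\mathbf F\setminus V\not\perp X\mid\mathbf K\cup(\mathbf J\setminus V).$$
The set $\mathbf A\setminus V$ is closed, and all of $\mathbf F\setminus V$ is free in it. By weak union it is active, contradicting minimality. Hence $\mathbf A=cl(\mathbf F'\cup\mathbf J')$.

By (2), (3) and repeated contraction, there are $Z\in\mathbf F'$ and $\mathbf F''\subseteq\mathbf F'\setminus Z$ such that $(Z,\mathbf K\cup\mathbf J'\cup\mathbf F'')$ is relevant. This pair is valid by (2). It is $r$-ancestral with $\mathbf R=(\mathbf F'\cup\mathbf J')\setminus Z$.

The algorithm tests whether $cl(\mathbf T)$ is active for each $\mathbf T$ with $|\mathbf T|\le r$, and then applies Lemma 3.1(d). □

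This hierarchy is strict. For $r\ge 2$, extend (1) to $V_1,\dots,V_r$, with $X=L_1\cdots L_r+U$. The model has order at most $r$ because $|\mathbf C\cup X|=r+1$. Every pair is valid, and a pair is relevant exactly when it uses all $r$ candidates. No candidate has a child, so no instrument is $(r-1)$-ancestral.

Without a bound on the order, we turn to large covariate sets. In a positive model, let
$$Mb(\mathbf A)=\{V\in\mathbf A: X\not\perp V\mid\mathbf A\setminus V\}.$$
These are the coordinates on which the function $\mathbf a\mapsto P(X\mid\mathbf A=\mathbf a)$ depends. Its domain is a full product, so it is a function of these coordinates alone. Consequently:

- **(M1)** If $Mb(\mathbf A)\subseteq\mathbf A'\subseteq\mathbf A$, then $Mb(\mathbf A')=Mb(\mathbf A)$.
- **(M2)** A closed set $\mathbf A$ is active if and only if $Mb(\mathbf A)$ contains a node free in $\mathbf A$.

**Lemma 3.5.** *In a positive model, let $\mathbf A$ and $\mathbf A^+=\mathbf A\cup V$ be closed, with $V\notin\mathbf A$. Suppose $Z\in Mb(\mathbf A)\setminus Mb(\mathbf A^+)$. Then $V\in Mb(\mathbf A^+)$, and $Z$ is a member or a parent of the district of $V$ in $\mathcal H[\mathbf A^+\cup Y]$.*

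*Proof.* The first claim follows from (M1). Since $\mathbf A$ is closed, $V$ has no child in $\mathbf A^+\cup Y$. If the second claim failed, $Z$ and $V$ would be nonadjacent in the augmented graph of $\mathcal H[\mathbf A^+]$, so $Z\perp V\mid\mathbf A\setminus Z$. Contraction with $Z\perp X\mid\mathbf A^+\setminus Z$ would give $Z\notin Mb(\mathbf A)$. □

Call a valid pair $(Z,\mathbf W)$ *maximal* if no $(Z,\mathbf W')$ with $\mathbf W'\supsetneq\mathbf W$ is valid. This depends on the graph alone. By Lemma 3.1(a,c), $\mathbf W\cup Z$ is then closed.

**Theorem 3.6.** *If a positive model has an instrument, then some maximal valid pair is relevant.*

*Proof.* Take an inclusion-maximal active set $\mathbf A$ and, by (M2), a free node $Z\in Mb(\mathbf A)$. Then $(Z,\mathbf A\setminus Z)$ is an instrument. Suppose it is not maximal. By Lemma 3.1(c), $Z$ is free in a larger closed set. Let $V$ be the first additional node of that set in a topological order. Then $\mathbf A^+=\mathbf A\cup V$ is closed, and $Z$ is free in it.

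Since $\mathbf A^+$ is inactive, $Z\notin Mb(\mathbf A^+)$, and Lemma 3.5 applies. Because $Z$ is free, the district of $V$ is not $\mathbf D(\mathbf A^+)$. Having no child in $\mathbf A^+\cup Y$, the node $V$ is therefore free. But $V\in Mb(\mathbf A^+)$, so $\mathbf A^+$ is active, a contradiction. □

## 4 Counting the Tests

We first bound the cost of each diagram from above by a graphical covering number. We then construct models that force an algorithm to find such a cover.

### 4.1 Covers

A valid pair $(Z,\mathbf W)$ *covers* a set $\mathbf T$ if $Z\in\mathbf T\subseteq\mathbf W\cup Z$. A set is *coverable* if some valid pair covers it. By Lemma 3.1, this is equivalent to having a member that is free in $cl(\mathbf T)$. Let $\tau(\mathcal G)$ be the least number of valid pairs that together cover all coverable sets.

**Theorem 4.1.** *For every $\mathcal G$, there is a fixed list of at most $n\,\tau(\mathcal G)$ valid pairs that contains an instrument in every positive model that has one.*

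*Proof.* Fix a smallest cover. For each of its pairs $(Z',\mathbf W')$, put $\mathbf A'=cl(\mathbf W'\cup Z')$ and $\mathbf D'=\mathbf D(\mathbf A')$. Call $[Z,\mathbf A]$ *admissible* for this pair if

- $\mathbf A\subseteq\mathbf A'$ is closed and $Z\in\mathbf A\setminus\mathbf D'$, and
- $Z$ has no child in $\mathbf D'\cap(\mathbf A\cup Y)$ in the graph $\mathcal H$.

Then $Z$ is free in $\mathbf A$, since $\mathbf D(\mathbf A)\subseteq\mathbf D'\cap(\mathbf A\cup Y)$. For fixed $Z$, a union of admissible sets is admissible. If there are any, let $\mathbf A_Z$ be the largest and add $(Z,\mathbf A_Z\setminus Z)$ to the list.

Suppose a positive model has an instrument. Take an active set $\mathbf A_0$ and let $\mathbf T=Mb(\mathbf A_0)$. By (M2) and Lemma 3.1(a), $\mathbf T$ is coverable, so some $(Z',\mathbf W')$ in our cover covers it. Since $Z'$ is free in $\mathbf A'$, the pair $[Z',cl(\mathbf T)]$ is admissible. By (M1), $Z'\in Mb(cl(\mathbf T))$.

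We may therefore choose an admissible $[Z,\mathbf A]$ with $Z\in Mb(\mathbf A)$ and $|\mathbf A|$ as large as possible. It suffices to show that $\mathbf A=\mathbf A_Z$.

Otherwise, choose $V\in\mathbf A_Z\setminus\mathbf A$ such that $\mathbf A^+=\mathbf A\cup V$ is closed. Then $[Z,\mathbf A^+]$ is admissible, so $Z\notin Mb(\mathbf A^+)$ and Lemma 3.5 applies. If $V\in\mathbf D'$, its district in $\mathcal H[\mathbf A^+\cup Y]$ lies within $\mathbf D'$, contradicting the admissibility of $[Z,\mathbf A^+]$. If $V\notin\mathbf D'$, then $[V,\mathbf A^+]$ is admissible and $V\in Mb(\mathbf A^+)$, contradicting the choice of $\mathbf A$. □

### 4.2 Hiding a Strong Instrument

Let $\mathcal B$ be any DAG with observed nodes $\mathbf C$ and a childless latent node $U$. Add observed nodes $X,Y$ and the edges
$$U\to X,\qquad U\to Y,\qquad X\to Y,\qquad V\to X\quad(V\in\mathbf C).$$
We call the result *saturated*. Such a diagram places no restriction on how the candidates affect $X$. A model has *linear effect $\gamma$* if $Y=\gamma X+U$.

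The *support* of a test is the set $\mathbf S$ of candidates occurring in it. The test *exposes* $\mathbf T$ if $\mathbf T\subseteq\mathbf S$ and every $\mathbf K$ with $\mathbf T\subseteq\mathbf K\subseteq\mathbf S$ is coverable.

**Lemma 4.2.** *Every saturated DAG has a positive model $P_0$, and a positive model $P_{\mathbf T}$ for each coverable $\mathbf T$, all with linear effect 1 and four-valued candidates, such that:*

*(a) $P_0$ has no instrument. For every real $\gamma$, its observed distribution arises from a model with linear effect $\gamma$.*

*(b) Under $P_{\mathbf T}$, every pair $(Z,\mathbf W)$ covering $\mathbf T$ has $|\mathrm{Corr}(Z,X\mid\mathbf W=\mathbf w)|>0.99$ for all $\mathbf w$. Only the linear effect 1 is compatible with the observed distribution.*

*(c) $P_0$ has order at most 1, and $P_{\mathbf T}$ has order at most $|\mathbf T|$.*

*(d) A test that does not expose $\mathbf T$ has the same answer under $P_0$ and $P_{\mathbf T}$.*

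*Proof.* We use a product of two independent layers, a standard way to intersect independence structures [Geiger and Pearl, 1993]. Layer 1 carries the instrument, and layer 0 masks it.

*Layer 0.* Obtain $\mathcal B_0$ from $\mathcal B$ by adding only $U\to X$ and $U\to Y$. Choose $\pm1$-valued variables $V^0$, one per node, with a strictly positive distribution whose independences are exactly the d-separations of $\mathcal B_0$. Almost all parameter values have this property [Meek, 1995].

*Layer 1.* Let $\delta=1/20$. The variables $V^1$, for $V\in\mathbf C$, are independent fair signs. Under $P_0$, so is $X^1$. Under $P_{\mathbf T}$,
$$X^1=E\prod_{V\in\mathbf T}V^1,$$
where $E$ is an independent sign with mean $1-\delta^2$. In both cases $Y^1=X^1$.

Each observed variable is $V=V^1+\delta V^0$, which determines both of its layers. Conditional mutual information adds over the layers, so an independence holds exactly when it holds in both. All joint values of $\mathbf C\cup X$ have positive probability.

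To realize these distributions in $\mathcal G$, put $U=Y-X=\delta(Y^0-X^0)$, and give the other latent nodes their layer-0 values. The variable $U$ is a randomized function of $U^0$, so the nodes of $\mathcal B$ factorize according to $\mathcal B$. Now redraw $X$ from its conditional distribution given $\mathbf C\cup U$, and set $Y=X+U$. This is a model for $\mathcal G$ with the same observed distribution.

(a) A valid pair d-separates $Z$ from $Y$ in $\mathcal B_0$, hence by symmetry from $X$. It is therefore irrelevant in both layers of $P_0$. Moreover, under $P_0$,
$$Y-\gamma X=(1-\gamma)X^1+\delta(Y^0-\gamma X^0)$$
is a function of $U^0$ and of noise independent of the other nodes of $\mathcal B$. The realization above thus also works with $U=Y-\gamma X$ and $Y=\gamma X+U$.

(b) Given $\mathbf W=\mathbf w$, the layers remain independent, $Z^1$ is fair, and $X^1=\pm EZ^1$. The conditional covariance of $Z$ and $X$ has absolute value at least $1-2\delta^2$. Both conditional variances are at most $1+\delta^2$. The absolute correlation is therefore at least $1-3\delta^2>0.99$.

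In any model with linear effect $\gamma$, validity implies $Z\perp U\mid\mathbf W$, since $U$ is a latent parent of $Y$. Hence $\gamma=\mathrm{Cov}(Z,Y\mid\mathbf w)/\mathrm{Cov}(Z,X\mid\mathbf w)$ is determined by the observed distribution.

(c) A dependence in layer 0 is a d-connection, so it is witnessed by two single variables. Under $P_0$, layer 1 has no dependence within $\mathbf C\cup X$. Under $P_{\mathbf T}$, a dependence $\mathbf I\not\perp\mathbf J\mid\mathbf W$ in layer 1 survives restricting $\mathbf I$ and $\mathbf J$ to $\mathbf T\cup X$, because the other candidates are independent noise.

(d) Consider a test $\mathbf I\perp\mathbf J\mid\mathbf W$ with support $\mathbf S$. If it fails in layer 0, it fails in both models. If $\mathbf T\not\subseteq\mathbf S$, or if it involves neither $X$ nor $Y$, its variables have the same distribution in both models. So assume that it is a d-separation of $\mathcal B_0$, that it involves $X$ or $Y$, and that $\mathbf T\subseteq\mathbf K\subseteq\mathbf S$ for an uncoverable $\mathbf K$.

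For each $V\in\mathbf K$, the pair $(V,cl(\mathbf K)\setminus V)$ is invalid. The moral graph of $\mathcal G_c[An(\mathbf K\cup Y)]$ therefore has a path from $V$ to $Y$ with only latent interior nodes. Its last interior node is $U$.

The part of this path from $V$ to $U$ also lies in the moral graph that decides our test in $\mathcal B_0$. In that graph, $X$ and $Y$ are adjacent to $U$ whenever they occur in the test. Thus any two members of $\mathbf K\cup\{X,Y\}$ that occur in the test are connected through latent nodes alone.

It follows that $\mathbf T\cup\{X,Y\}$ cannot meet both $\mathbf I$ and $\mathbf J$. Say it misses $\mathbf I$. In both models, the layer-1 variables of $\mathbf I$ are independent of the rest of that layer. The tested independence therefore holds in both. □

**Theorem 4.3.** *For every saturated $\mathcal G$, the least worst-case number of tests with which a deterministic algorithm decides whether a positive model has an instrument lies between $\tau(\mathcal G)/n$ and $n\,\tau(\mathcal G)$.*

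*Proof.* The upper bound is Theorem 4.1. Run a correct algorithm on $P_0$. Every coverable $\mathbf T$ must be exposed by some test, since otherwise the run on $P_{\mathbf T}$ would be identical. It remains to cover all sets exposed by one test with at most $n$ pairs.

Start with its support $\mathbf S_0$. While $\mathbf S_i$ is coverable, choose a pair $(Z_i,\mathbf W_i)$ covering it, and put $\mathbf S_{i+1}=\mathbf S_i\setminus Z_i$. After at most $n$ steps we reach an uncoverable set, possibly empty. This set contains no exposed $\mathbf T$. For each exposed $\mathbf T$, take the last $i$ with $\mathbf T\subseteq\mathbf S_i$. Then $Z_i\in\mathbf T\subseteq\mathbf W_i\cup Z_i$. □

On saturated diagrams, then, adaptive tests on arbitrary sets save at most a factor $n^2$ over checking a fixed list of valid pairs.

### 4.3 Matching Worst-Case Bounds

Let $s(N)$ be the largest number of inclusion-minimal vertex sets separating two given nonadjacent vertices in an undirected $N$-vertex graph. Joining the two vertices by disjoint paths with three interior vertices each shows $s(N)\ge3^{\lfloor(N-2)/3\rfloor}$ [Fomin *et al.*, 2008]. Gaspers and Mackenzie [2018] give a slightly larger base, and $s(N)=O(1.6181^N)$ [Fomin and Villanger, 2012].

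**Theorem 4.4.** *Consider deciding whether an instrument exists.*

*(a) For positive models, $n\,s(n+1)$ tests suffice. For every $n$, some DAG requires $s(n+1)$ tests.*

*(b) For positive models, $n\,2^{k+1}$ tests suffice. For every $k\ge3$, some DAG with $k$ latent nodes and $n=\binom k2$ requires $2^{k-2}-1$ tests.*

*(c) Let $1\le r\le n/4$. For models of order at most $r$, $(en/r)^r$ tests suffice. Some DAG requires $(n/(4r))^r$ tests, even for positive models of order at most $r$.*

*The lower bounds hold already for distinguishing the model $P_0$ of Lemma 4.2 from the models $P_{\mathbf T}$. Divided by 3, they also hold for randomized algorithms with error probability at most $1/3$.*

*Proof of the upper bounds.* Part (c) follows from Theorem 3.4. For (a) and (b), by Theorem 3.6 it suffices to count the maximal valid pairs $(Z,\mathbf W)$ for each fixed $Z$.

(a) Form an undirected graph $\Gamma_Z$ on $\mathbf C\cup Y$ from the bidirected edges of $\mathcal H$ and the edges from $Z$ to its children. For closed $\mathbf A\ni Z$, the node $Z$ is free exactly when $\Gamma_Z[\mathbf A\cup Y]$ has no path from $Z$ to $Y$.

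For a maximal pair, put $\mathbf A=\mathbf W\cup Z$. Then $\mathbf C\setminus\mathbf A$ contains a minimal $Z$–$Y$ separator $\mathbf S$ of $\Gamma_Z$. Let $\mathbf A^*$ consist of the candidates that are not descendants of $\mathbf S$ in $\mathcal H$. This set is closed and contains $\mathbf A$, and $Z$ is free in it. Maximality gives $\mathbf A=\mathbf A^*$. Hence $\mathbf S$ determines $\mathbf W$.

(b) Delete $\mathbf W$ from the moral graph of $\mathcal G_c[An(\mathbf W\cup Z\cup Y)]$, and let $\Lambda$ be the component of $Y$. Since $\mathbf W\cup Z$ is closed, $\Lambda\setminus Y$ consists of latent nodes and possibly $X$. There are at most $2^{k+1}$ possibilities.

Suppose $\mathbf W_1$ and $\mathbf W_2$ give the same $\Lambda$. The moral graph for $\mathbf W_1\cup\mathbf W_2$ is the union of their moral graphs, so all outside neighbours of $\Lambda$ lie in $\mathbf W_1\cup\mathbf W_2$. Thus $(Z,\mathbf W_1\cup\mathbf W_2)$ is valid, and maximality gives $\mathbf W_1=\mathbf W_2$.

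*Proof of the lower bounds.* Suppose a saturated DAG has $m$ coverable sets, any two of which have an uncoverable union. Then each test exposes at most one of them. By Lemma 4.2(d), a correct deterministic algorithm makes at least $m$ tests on $P_0$.

If a randomized algorithm makes at most $q$ tests, one of these sets $\mathbf T$ is exposed on $P_0$ with probability at most $q/m$. Its acceptance probabilities on $P_0$ and $P_{\mathbf T}$ then differ by at most $q/m$, so $q\ge m/3$.

It remains to construct such families. In (a) and (c) we specify only $\mathcal H$. A corresponding $\mathcal B$ is obtained by replacing each bidirected edge with a new latent common parent and renaming $Y$ as the latent node $U$.

(a) Take a graph on $n+1$ vertices with $s(n+1)$ minimal separators between vertices $Y$ and $Z$, and make all its edges bidirected. For such a separator $\mathbf S$, let $\mathbf K_Y$ and $\mathbf K_Z$ be the components of $Y$ and $Z$ after deleting $\mathbf S$. By minimality, $\mathbf S$ is the neighbourhood of each. The set $\mathbf T_{\mathbf S}=(\mathbf K_Y\cup\mathbf K_Z)\setminus Y$ is coverable, because $Z$ is free in it.

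Let $\mathbf S'$ be a minimal separator with components $\mathbf K'_Y,\mathbf K'_Z$, and suppose $\mathbf T_{\mathbf S}\cup\mathbf T_{\mathbf S'}$ is coverable. Then the connected sets $\mathbf K_Y\cup\mathbf K'_Y$ and $\mathbf K_Z\cup\mathbf K'_Z$ are disjoint and nonadjacent. Thus $\mathbf K'_Y$ avoids $\mathbf S$, which implies $\mathbf K'_Y\subseteq\mathbf K_Y$. By symmetry they are equal, so $\mathbf S=\mathbf S'$.

(b) Let $\mathcal B$ have latent nodes $U,L_1,\dots,L_{k-1}$ and the edge $L_1\to U$. For $1\le i\le j\le k-1$, add a candidate $V_{ij}$ with parent set $\{L_i,L_j\}$. For each partition of $\{1,\dots,k-1\}$ into two nonempty blocks, take the set of all $V_{ij}$ with $i,j$ in the same block. There are $2^{k-2}-1$ such sets.

In each of them, $V_{jj}$ is free when $j$ lies outside the block of 1. The blocks of two different partitions together connect all indices. In the union of two of our sets, every candidate therefore lies in the district of $Y$.

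(c) Put $\ell=\lfloor\log_2(n/(2r))\rfloor\ge1$. For $j=1,\dots,r$, create *selectors* $T_{j,\sigma}$ for $\sigma\in\{0,1\}^\ell$, and nodes $B_{j,i,0},B_{j,i,1}$ for $i=1,\dots,\ell$. The edges are
$$B_{j,i,\sigma_i}\to T_{j,\sigma},\qquad Y\leftrightarrow B_{j,i,0}\leftrightarrow B_{j,i,1}\leftrightarrow T\quad\text{for every selector }T.$$
This uses $r(2^\ell+2\ell)\le 2r\,2^\ell\le n$ candidates. Add isolated nodes to reach $n$.

Consider the $2^{\ell r}\ge(n/(4r))^r$ sets consisting of one selector for each $j$. The closure of such a set contains exactly one node from each pair $B_{j,i,0},B_{j,i,1}$, so its selectors are free. The closure of the union of two such sets contains both nodes of some pair, which puts all its selectors in the district of $Y$. Each set has size $r$, so Lemma 4.2(c) gives the required order. □

### 4.4 Knowing the Model Does Not Make the Search Easy

For faithful models, finding some instrument is easier than deciding whether a given variable is one, unless P = NP [van der Zander *et al.*, 2015]. Without faithfulness, the first problem is NP-hard too. The reduction below borrows their idea of letting contradictory literals open a path to $Y$.

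**Proposition 4.5.** *Given a DAG and the structural equations of a positive model, deciding whether an instrument exists is NP-hard. This holds even on instances where the relevance of a valid pair can be decided in linear time.*

*Proof.* Take a 3SAT formula. Start with $Z\to X\to Y$. For each variable, add two literal nodes with $Y\leftrightarrow V_i\leftrightarrow\overline V_i\leftrightarrow Z$, where each bidirected edge stands for a new latent parent. For each clause $j$, add a latent node $L_j\to X$. For each literal in that clause, add an observed *occurrence* node $O\leftrightarrow Y$, with edges into $O$ from $L_j$ and from the literal node.

Set $O=L_jE_O$, $X=E_XZ\prod_jL_j$ and $Y=X$, with independent noise signs of mean $1/2$. All remaining nodes are independent fair signs.

An occurrence node cannot be separated from $Y$, and a literal node is independent of all other variables. So any instrument has the form $(Z,\mathbf W)$. Such a pair is relevant exactly when $\mathbf W$ contains an occurrence from every clause. Also, $Z$ is free in a closed set containing it exactly when that set contains no pair $V_i,\overline V_i$. By Lemma 3.1(a,c), an instrument exists exactly when one can choose a literal from every clause without contradiction. □

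## 5 Discussion

Ancestral instruments are the first level of a strict hierarchy. Level $r$ suffices for models of order at most $r$, and for fixed $r$ the search takes $\Theta(n^r)$ tests in the worst case. For positive models of unrestricted order, maximal covariate sets take their place. Checking all of them is worst-case optimal within a factor $n$.

Our hard models are unfaithful to the diagram, as they must be, since under faithfulness no test is needed. Their outcome equation is nevertheless linear. Assuming a constant linear effect therefore does not by itself make a complete search efficient.

The results have three limits. The test bounds concern exact independence queries and do not address sample size. All upper bounds except Theorem 3.4 assume positive discrete models. Finally, the lower bound for individual diagrams covers only saturated ones. We do not know a corresponding characterization for diagrams that also restrict the causes of $X$.

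## References

[Fomin *et al.*, 2008] F. V. Fomin, D. Kratsch, I. Todinca, and Y. Villanger. Exact algorithms for treewidth and minimum fill-in. *SIAM Journal on Computing*, 38(3):1058–1079, 2008.

[Fomin and Villanger, 2012] F. V. Fomin and Y. Villanger. Treewidth computation and extremal combinatorics. *Combinatorica*, 32(3):289–308, 2012.

[Franquesa Monés *et al.*, 2026] M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

[Gaspers and Mackenzie, 2018] S. Gaspers and S. Mackenzie. On the number of minimal separators in graphs. *Journal of Graph Theory*, 87(4):653–659, 2018.

[Geiger and Pearl, 1993] D. Geiger and J. Pearl. Logical and algorithmic properties of conditional independence and graphical models. *Annals of Statistics*, 21(4):2001–2021, 1993.

[Lauritzen *et al.*, 1990] S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20(5):491–505, 1990.

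[Lee *et al.*, 2026] L. K. Lee, R. Krishnamoorthy, and N. Piatkowski. High-order Markov blanket discovery via a k-order relaxation of the faithfulness assumption. arXiv:2607.26357, 2026.

[Marx *et al.*, 2021] A. Marx, A. Gretton, and J. M. Mooij. A weaker faithfulness assumption based on triple interactions. In *Proceedings of UAI*, 2021.

[Meek, 1995] C. Meek. Strong completeness and faithfulness in Bayesian networks. In *Proceedings of UAI*, 1995.

[Pearl, 2009] J. Pearl. *Causality*. Cambridge University Press, 2009.

[Richardson, 2003] T. Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 30(1):145–157, 2003.

[Richardson *et al.*, 2023] T. S. Richardson, R. J. Evans, J. M. Robins, and I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics*, 51(1):334–361, 2023.

[van der Zander and Liśkiewicz, 2019] B. van der Zander and M. Liśkiewicz. Finding minimal d-separators in linear time and applications. In *Proceedings of UAI*, 2019.

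[van der Zander *et al.*, 2015] B. van der Zander, J. Textor, and M. Liśkiewicz. Efficiently finding conditional instruments for causal inference. In *Proceedings of IJCAI*, 2015.

[Wienöbst *et al.*, 2025] M. Wienöbst, S. Weichwald, and L. Henckel. Linear-time primitives for algorithm development in graphical causal inference. arXiv:2506.15758, 2025.

[Zhang *et al.*, 2024] J. Zhang, K. Shiragur, and C. Uhler. Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759, 2024.
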